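# Existence of spike trains with prescribed auto- and cross-correlations, for weak correlations or high rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of the response of neurons to correlated input start from the rates and correlograms of the afferent spike trains, but it is not known in general whether trains with those statistics exist. Two conditions are necessary: the normalized density of spike pairs, $g$, must be non-negative, and the normalized spectrum, $S$, must be positive semidefinite. We prove two converses. Let $\varepsilon$ bound the integral of $(g-1)^2$ over lags and neurons, weighted by the rates. If $0\le g\le H$ and $0<\delta\le S\le H$, then spike trains with exactly the prescribed rates and correlograms exist whenever $\varepsilon\le c(H)\delta$. The constant does not depend on the number of neurons or on the shape of the correlograms. Refractory periods, negative correlations and time-dependent statistics are allowed, and in this generality the linear dependence on $\delta$ is optimal. For a fixed number of stationary trains with comparable rates, we also remove the margin $\delta$. Every positive semidefinite spectrum whose deviation from white noise has an integrable decreasing envelope is attained at high enough rates, by trains that are stationary but not ergodic. The corresponding Gaussian currents, and the responses they evoke in an integrate-and-fire neuron, are therefore limits of those produced by actual spike trains.

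## 1 Introduction

The input to a cortical neuron is commonly described by the rates, auto-correlograms and cross-correlograms of the presynaptic cells. Moreno-Bote, Renart and Parga (2008) built a theory of the firing response on this description. They postulated exponential correlograms with given Fano factors and correlation coefficients, and replaced the summed input by a Gaussian current with the same covariance. They identified the physical range of the correlation magnitude as $\alpha\ge-1$, because variances cannot be negative. They also proposed extending the theory to oscillatory correlograms, and using second-order statistics as the variables of a self-consistent network theory.

This program presupposes that spike trains with the postulated statistics exist. For a Gaussian current, a positive semidefinite covariance is enough. Spike counts, however, are non-negative integers, and this imposes further constraints.

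Many methods generate correlated trains, among them mutual excitation (Hawkes, 1971), fluctuating rates and shared spikes (Brette, 2009; Krumin and Shoham, 2009; Trousdale et al., 2013), and thresholded Gaussian variables (Macke et al., 2009). Each reaches a particular family of correlograms.

In statistical physics the general question is known as the realizability problem (Yamada, 1961). Necessary and sufficient conditions exist, but they consist of infinitely many inequalities that can rarely be checked (Kuna, Lebowitz and Speer, 2011; Lachièze-Rey and Molchanov, 2015). To our knowledge, the best general sufficient condition is a low-density one (Ambartzumian and Sukiasian, 1991; Kuna, Lebowitz and Speer, 2007). For a process of rate $\nu$ it requires at least
$$\nu\int|g(t)-1|\,dt\le 1/e. \tag{1}$$
It therefore cannot reach Fano factors below $1-1/e$, however high the rate. Special constructions go further for particular shapes (Costin and Lebowitz, 2004). Numerical work (Zhang and Torquato, 2020) and a conjecture about high dimensions (Torquato and Stillinger, 2006) suggest that positivity of $g$ and of the spectrum should often suffice.

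The question studied here is when these two positivity conditions guarantee that the trains exist. After presenting the model (Sec. 2), we show that they do not always do so (Sec. 3). We then prove that they do when the *square* of $g-1$ has a small integral compared with the lower bound of the spectrum, and both $g$ and the spectrum are bounded (Sec. 4). Next we treat spectra that vanish at some frequencies, or on whole bands, for high rates (Sec. 5). The results are summarized in Sec. 6 and applied to neuronal inputs in Sec. 7. The detailed proofs are in the appendices.

## 2 Model

We consider $N$ neurons observed during a time interval, bounded or not. A spike is a point $x=(i,t)$ in the set $X$ of neuron labels and times. The locally integrable rates $\nu_i(t)$ define a measure $\mu$ by
$$\int u\,d\mu=\sum_i\int u(i,t)\,\nu_i(t)\,dt .$$

Correlations are specified by a symmetric measurable function $g(x,y)$, the density of spike pairs divided by its chance level. We put $h=g-1$. The data $(\mu,g)$ are **realizable** if there are random spike trains such that
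$$\mathbb E\sum_{x}u(x)=\int u\,d\mu,\qquad \mathbb E\sum_{x\ne y}v(x,y)=\iint v\,g\,d\mu\,d\mu \tag{2}$$
for all non-negative measurable $u$ and $v$. The sums run over spikes, and $\mathbb E$ is the average over trials.

The data are *stationary* if the interval is $\mathbb R$, the rates are constant and $h=h_{ij}(t-t')$. The correlograms are then
$$C_{ij}(t)=\nu_i\delta_{ij}\delta(t)+\nu_i\nu_jh_{ij}(t).$$
The model of Moreno-Bote et al. (2008) is
$$h_{ij}(t)=\frac{(\Sigma-I)_{ij}}{2\tau_c\sqrt{\nu_i\nu_j}}\,e^{-|t|/\tau_c}, \tag{3}$$
where $\Sigma_{ii}=F_i$ are the Fano factors and $\Sigma_{ij}=\rho_{ij}\sqrt{F_iF_j}$ for $i\ne j$.

## 3 Constraints on the second-order statistics

### 3.1 Two necessary conditions

The first condition is $g\ge0$. For the second, regard $h$ as an integral operator on $L^2(\mu)$ and put $S=I+h$. By (2), the variance of $\sum_xu(x)$ is $\langle u,Su\rangle$. Hence $S\ge0$ as an operator.

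For stationary data, bounds on $S$ are equivalent to bounds on the eigenvalues of the normalized spectral matrix
$$S_{ij}(f)=\frac1{\sqrt{\nu_i\nu_j}}\int C_{ij}(t)\,e^{-2\pi \mathrm i ft}\,dt .$$

### 3.2 The strength of the correlations

We measure the correlations by
$$\varepsilon=\sup_x\int h(x,y)^2\,d\mu(y). \tag{4}$$
For stationary data, $\varepsilon=\max_i\sum_j\nu_j\int h_{ij}^2\,dt$.

A small $\varepsilon$ does not mean that the trains are nearly Poisson. If all rates are multiplied by a large factor while $S(f)$ is kept fixed, $\varepsilon$ is divided by that factor. The Fano factors, the correlation coefficients and the left side of (1) do not change.

### 3.3 Positivity alone is not sufficient

**Proposition 1.**

(a) *For arbitrarily small $\delta>0$ there are non-realizable data on a bounded interval with $0\le g\le1$, $\delta\le S\le1$ and $\varepsilon\le5\delta$.*

(b) *There is an absolute constant $\varepsilon_1$ with the following property. For every $\eta>0$ there are non-realizable stationary data of the form (3) with $|h|\le\eta$, $\frac12\le S\le\frac32$ and $\varepsilon\le\varepsilon_1$.*

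Part (a) is Yamada's integrality obstruction. Part (b) shows that very weak pairwise correlations can be collectively impossible. Both are proved in Appendix C.

## 4 Generating the spikes one at a time

Suppose first that $\mu(X)<\infty$. We fill the raster in $L$ steps, with $L$ large. The order of the steps is unrelated to physical time.

The state before step $n$ is a random function $\lambda_n(x)$, with $\lambda_0=1$. Step $n$ places one spike in $dy$ with probability $\lambda_n(y)\mu(dy)/L$. It places none with probability $1-q_n$, where $q_n=\int\lambda_n\,d\mu/L$.

To update the state, factor $g=\phi\,(1+h^\circ)$, where
$$(\phi,h^\circ)=(g,0)\ \text{ if } g<\tfrac12,\qquad (\phi,h^\circ)=(1,h)\ \text{ if } g\ge\tfrac12 .$$
Let $\theta_n(x)$ be the indicator of $|\lambda_n(x)-1|\le\frac18$. The law of the previous steps determines two non-random functions,
$$\Gamma_n(x,y)=\operatorname{Cov}(\lambda_n(x),\lambda_n(y)),\qquad m_n(x,y)=\mathbb E[\theta_n(x)\lambda_n(y)] .$$
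If the spike falls at $y$, set
$$\lambda_{n+1}(x)=\phi(x,y)\left[\lambda_n(x)+\theta_n(x)\,\frac{h^\circ(x,y)-\Gamma_n(x,y)}{m_n(x,y)}\right]=:\lambda_n(x)+J_n(x,y). \tag{5}$$
If there is no spike, set
$$\lambda_{n+1}(x)=\lambda_n(x)-\frac{\int J_n(x,y)\lambda_n(y)\,d\mu(y)}{L(1-q_n)} . \tag{6}$$

Equation (6) makes $\lambda_n(x)$ a martingale. Its mean stays equal to one, so the rates are exact.

Let $\xi_n$ be the unit mass at the spike of step $n$, or zero if there is none. Multiplying (5) by $\lambda_n(y)$ and averaging gives $\phi\,(1+\Gamma_n+h^\circ-\Gamma_n)=g$. By the martingale property,
$$\mathbb E[\lambda_{n'}(x)\,\xi_n(dy)]=g(x,y)\,\mu(dy)/L\qquad(n'>n). \tag{7}$$
Every ordered pair of distinct steps therefore contributes $g/L^2$ to the pair density. The total is $(1-1/L)g$, and running the rule with $gL/(L-1)$ in place of $g$ gives exactly $g$.

The difficulty is to show that the rule can be continued to the last step, with non-negative probabilities. Equation (7) fixes the best linear predictor of $\lambda_n$ from the spikes already placed. Only the residual of that prediction is unknown, and its covariance is quadratic in the errors made at each step. Appendix A uses this to prove the main result.

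**Theorem 1.** *For every $H\ge2$ there is $c(H)>0$ with the following property. Let $0<\delta\le1$, and suppose that*
$$0\le g\le H,\qquad \delta\le S\le H,\qquad \varepsilon\le c(H)\,\delta .$$
*Then $(\mu,g)$ is realizable. If the data are stationary, the trains can be chosen stationary. If, in addition, the $h_{ij}$ decay exponentially, the trains can be chosen stationary and mixing.*

Mixing implies that a single long recording displays the prescribed correlograms.

By Proposition 1(a), the last hypothesis cannot be weakened to $\varepsilon\le5\delta$. The theorem also contains the low-density result for bounded $g$, up to the value of the constant: if $\sup_x\int|h(x,y)|\,d\mu(y)=\ell$, then $\varepsilon\le H\ell$ and $\|S-I\|\le\ell$.

The rule uses no geometry. The existence and stationarity statements hold with the same proof in $\mathbb R^d$, with $c(H)$ independent of $d$.

The factor $\phi$ is borrowed from random sequential addition (see Torquato and Stillinger, 2006). Controlling a martingale of densities through its covariance is familiar from linear filtering and from stochastic localization (Eldan, 2013).

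## 5 Spectra that reach zero

Theorem 1 excludes the case $\alpha=-1$, and more generally any exact cancellation of fluctuations. For stationary trains, cancellations can be arranged by adjusting spike times. Define the bandwidth of the correlations by
$$W=\int_0^\infty e(f)\,df,\qquad e(f)=\sup_{f'\ge f}\|S(f')-I\| . \tag{8}$$

**Theorem 2.** *For every $N$ and $Q\ge1$ there is a constant $C(N,Q)$ with the following property. Let $S(f)$ be a measurable Hermitian $N\times N$ matrix function with $S(-f)=\overline{S(f)}$. Let the rates lie in $[\nu,Q\nu]$, where $\nu\ge C(N,Q)\,W$. Then stationary spike trains with these rates and normalized spectrum $S$ exist if and only if $S(f)\ge0$ for almost every $f$.*

No continuity is required, and $S$ may vanish on a band. For example, a single train can have no power for $|f|<K$ and exactly the Poisson power for $|f|>K$, as soon as $\nu\ge CK$. Processes with such a gap are called stealthy (Ghosh and Lebowitz, 2018).

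The threshold has the right order. If $N=1$ and $S\le1$ increases with $|f|$, then $g(0)=1-2W/\nu$, so $\nu\ge2W$ is necessary.

The proof (Appendix B) superposes periodic and quasi-periodic trains with random frequencies. The resulting trains are not ergodic, so the correlograms are averages over trials. Mixing cannot be required in general. At $\alpha=-1$ the count variance is bounded, and this forces a hidden periodicity (Aizenman, Goldstein and Lebowitz, 2001).

## 6 Summary of the analytical results

| | Theorem 1 | Theorem 2 |
|---|---|---|
| Data | Stationary or time-dependent | Stationary |
| Assumed bounds | $0\le g\le H$ and $\delta\le S\le H$ | $S\ge0$, rates in $[\nu,Q\nu]$ |
| Condition | $\varepsilon\le c(H)\delta$ | $\nu\ge C(N,Q)W$ |
| Uniform in $N$ | Yes | No |
| Refractory periods | Allowed | Not covered |
| Trains, for stationary data | Stationary; mixing if $h$ decays exponentially | Stationary, not ergodic |

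## 7 Consequences for the input and response of spiking neurons

### 7.1 Fano factors and correlation coefficients

For the model (3),
$$S(f)=I+\frac{\Sigma-I}{1+(2\pi f\tau_c)^2},\qquad \varepsilon=\max_i\frac{\sum_j(\Sigma-I)_{ij}^2}{4\nu_i\tau_c},\qquad W=\frac{\|\Sigma-I\|}{4\tau_c}.$$
By Theorem 2, at any given positive rates, every positive semidefinite $\Sigma$ is realizable once $\tau_c$ is long enough.

Theorem 1 also applies when $\tau_c$ is shorter than the inter-spike interval, provided the population is large. Take equal rates, and let $\Pi$ be the orthogonal projection onto $d$ population readouts, with $\Pi_{ii}\le2d/N$. For $\Sigma=I-(1-\delta)\Pi$, both $\varepsilon$ and $|h|$ are at most $d/(N\nu\tau_c)$. The long-window variances of all $d$ readouts can therefore be reduced simultaneously to a fraction
$$\delta=\frac{Cd}{N\nu\tau_c}$$
of their Poisson values, whenever this fraction is below one. Here $C$ is an absolute constant, and the trains are mixing. For the summed activity, this gives $1+\alpha=C/(N\nu\tau_c)$.

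Setting $g_{ii}(t)=0$ for $|t|<\tau_{ref}$ increases $\varepsilon$ by at most $2\nu\tau_{ref}$ and changes $S$ by at most $2H\nu\tau_{ref}$. After enlarging $C$, a refractory period can thus be added whenever $\nu\tau_{ref}$ is a small enough multiple of $\delta$.

### 7.2 Gaussian currents and the firing response

Consider a leaky integrate-and-fire neuron, $\dot V=-V/\tau_m+I(t)$, with a threshold, a lower reset value and an initial value below threshold.

**Corollary.** *Let $S\ge0$ be an even scalar spectrum with $W<\infty$, and let $\sigma>0$. There are currents $I_n$, each made of a constant $I_0$ and finitely many spike trains, with mean $I_0$ and spectrum exactly $\sigma^2S$. On every bounded interval $[0,T]$, the spike times they evoke converge in law to those evoked by the Gaussian current with the same mean and spectrum.*

*Proof.* Theorem 2 gives a train of some rate $\nu$ with normalized spectrum $S$. Use $n$ independent copies as excitatory inputs and $n$ as inhibitory inputs, with weights $\pm\sigma/\sqrt{2n\nu}$. The mean and spectrum are then exact.

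Square-integrable monotone processes satisfy the central limit theorem in the uniform norm (van der Vaart and Wellner, 1996, Example 2.11.16). The integrated currents therefore converge to the integrated Gaussian current.

On $L^2[0,T]$, the covariance of that current is $\sigma^2$ times the identity plus a Hilbert–Schmidt operator. It is injective, because $S\ge\frac12$ at high frequencies and a non-zero function on $[0,T]$ has a non-zero analytic Fourier transform. These two properties make the law of the integrated current equivalent to that of Brownian motion with variance parameter $\sigma^2$ (Shepp, 1966).

Almost surely, then, there are finitely many spikes and none at time $T$, and at each spike the voltage would exceed threshold immediately if it were not reset. The spike times are continuous functions of the integrated input at such paths. ∎

## 8 Discussion

The main conclusions are the following.

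- Bounded non-negative pair densities, with spectra bounded above and away from zero, are exactly realizable when $\varepsilon$ is small compared with the lower bound of the spectrum. This holds uniformly in the size of the population.
- Small individual correlations do not guarantee realizability. Their squares must be controlled in total.
- For a fixed stationary population with comparable rates, firing fast compared with $W$, positivity of the spectrum is the only constraint.

The constants have not been optimized, and we make no numerical claim about cortical parameters. Theorem 1 does not cover a fixed positive correlation coefficient in an arbitrarily large population. We do not know whether Theorem 2 holds with ergodic trains, or with a constant independent of $N$.

# Appendices

## A Proof of Theorem 1

**Lemma.** *For each $H\ge2$ there is $c_0(H)>0$ with the following property. Suppose that $\mu(X)<\infty$, $0\le g\le H$ and $\delta\le S\le H$, with $0<\delta\le1$. Suppose also that (4) is bounded by a number $\varepsilon\in(0,c_0\delta]$. For $L\ge L_0(\mu(X),\varepsilon,\delta,H)$, the rule of Sec. 4 is well defined for all $L$ steps, and $0\le\lambda_n\le\Lambda:=4H+4$.*

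### A.1 Notation and induction hypothesis

Constants $C$ depend only on $H$. The symbol $O(1/L)$ denotes a kernel bounded uniformly by $K/L$, where $K$ depends only on $\mu(X),\varepsilon,\delta,H$. For a kernel $k$, we write $k_x=k(x,\cdot)$ for a row and $\|k\|$ for the operator norm on $L^2(\mu)$. For symmetric kernels, put
$$\|k\|_*=\max\Big\{\frac{\sup|k|}{\varepsilon},\ \frac{\sup_x\|k_x\|}{\sqrt\varepsilon},\ \|k\|\Big\}.$$

Let $s_n=n/L$ and $r_n=1-s_n+s_n\delta$. Then $I+s_nh\ge r_n\ge\delta$, and
$$\frac1L\sum_{l<n}\frac1{r_l^2}\le\frac1{r_n},\qquad s_n-s_l\le r_l. \tag{A1}$$
Define
$$B_n(x,y)=s_n\langle h_x,(I+s_nh)^{-1}h_y\rangle,\qquad k_n=h-B_n .$$
The rows of $k_n$ are $(I+s_nh)^{-1}h_x$. Hence
$$|B_n|\le\varepsilon/r_n,\qquad\|(k_n)_x\|\le\sqrt\varepsilon/r_n,\qquad\|k_n\|\le H/r_n. \tag{A2}$$
With $k_nk_l$ denoting composition, the resolvent identity gives, pointwise,
$$k_l-k_n=(s_n-s_l)\,k_nk_l . \tag{A3}$$

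Put $a=1-\phi=h^\circ-h$. Pointwise, $ah^\circ=0$ and $0\le a\le\min(|h|,2h^2)$. In particular, $\int a(x,y)\,d\mu(y)\le2\varepsilon$.

Let $\Delta_l=\Gamma_l-B_l$. Assume that steps $0,\dots,n-1$ have been performed, that $0\le\lambda_l\le\Lambda$ for $l\le n$, and that
$$m_l\ge0.9,\qquad\|\Delta_l\|_*\le A\varepsilon/r_l^2\qquad(l<n). \tag{A4}$$
For $n=0$ there is nothing to check. The constant $A\ge1$ is fixed in A.4. We require $A^2c_0\le1$, so that the constants $C$ below do not depend on $A$.

From (A2) and (A4),
$$|\Gamma_l|\le2\varepsilon/r_l,\qquad\|(\Gamma_l)_x\|\le3\sqrt\varepsilon/r_l . \tag{A5}$$

The measures $M_l=\xi_l-\lambda_l\mu/L$ are martingale differences. For any $v$ determined by the earlier steps,
$$\mathbb E\Big[\Big(\int v\,dM_l\Big)^2\,\Big|\,\text{past}\Big]\le\frac\Lambda L\|v\|^2 . \tag{A6}$$
Equations (5) and (6) together read
$$\lambda_{l+1}(x)-\lambda_l(x)=\int\tilde J_l(x,y)\,M_l(dy),$$
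where
$$\tilde J_l(x,y)=J_l(x,y)+\frac{\int J_l(x,z)\lambda_l(z)\,d\mu(z)}{L(1-q_l)}=J_l(x,y)+O(1/L).$$

### A.2 The state is usually close to one

Let $p_l=\sup_x\mathbb P(\theta_l(x)=0)$. We claim that
$$p_l\le C(\varepsilon+\varepsilon^2/r_l^2)\qquad(l\le n). \tag{A7}$$

Split $\tilde J_j=J_j'+J_j''$, where $J_j''=-\theta_j\phi\,\Gamma_j/m_j$ pointwise. Then $|J_j'|\le C|h|+O(1/L)$. By (A6), the martingale driven by $J'$ has variance at most $C\varepsilon$.

Up to step $l$, the martingale driven by $J''$ has increments bounded by $C\varepsilon/r_l$. By (A1), (A5) and (A6), its conditional variances always sum to at most $C\varepsilon/r_l$. The Burkholder–Rosenthal inequality bounds its fourth moment by $C\varepsilon^2/r_l^2$.

Markov's inequality, applied to the two martingales, gives (A7).

### A.3 The error made in one step

For $l<n$, define
$$R_l=\tilde J_l-k_{l+1},\qquad \gamma_l=\frac{\varepsilon}{r_l^2}+\frac{A^2\varepsilon^2}{r_l^4}.$$
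We claim that, for every non-random $u\in L^2(\mu)$ and every $x$,
$$\mathbb E\|R_l^{\mathsf T}u\|^2\le C\gamma_l\|u\|^2,\qquad\mathbb E\|(R_l)_x\|^2\le C\varepsilon\gamma_l . \tag{A8}$$

Drop the index $l$. Up to $O(1/L)$, which is absorbed for large $L$, the kernel $R$ equals $J-k$. Since $h^\circ-\Gamma=k+a-\Delta$ and $ah^\circ=0$, we have pointwise
$$J-k=a\left[\frac{\theta(x)(1+\Gamma)}{m}-\lambda(x)\right]+\left[\frac{\theta(x)}{m}-1\right](k-\Delta)-\Delta . \tag{A9}$$

*First term.* The bracket is bounded by $C$, so Schur's test bounds the operator norm of this term by $C\varepsilon$. By (A5) and (A7), the bracket has mean square at most $C\varepsilon/r$. The mean squared row norm is therefore at most $C\varepsilon^2/r$.

*Second term.* The kernel $k'=k-\Delta$ satisfies $\|k'\|\le C/r$ and $\|k'_x\|\le2\sqrt\varepsilon/r$. Also,
$$1-m(x,y)=\mathbb E[(1-\theta(x))\lambda(y)]\in[0,\Lambda p].$$
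Thus $\mathbb E(\theta/m-1)^2\le Cp$, and the mean squared row norm is at most $Cp\varepsilon/r^2$.

For the operator bound, let $\circ$ denote the pointwise product. For any non-random kernel $K$,
$$|\langle u,((1-m)\circ K)v\rangle|=|\mathbb E\langle(1-\theta)u,K(\lambda v)\rangle|\le\Lambda\sqrt p\,\|K\|\,\|u\|\,\|v\| .$$
For small $c_0$ we have $\Lambda\sqrt p\le\frac12$. Summing the geometric series for $1/m$ gives
$$\|(1/m-1)\circ k'\|\le2\Lambda\sqrt p\,\|k'\| .$$
Now write $\theta/m-1=(\theta-1)+\theta(1/m-1)$ and use $\mathbb E\|(\theta-1)u\|^2\le p\|u\|^2$. The second term contributes at most $Cp\|u\|^2/r^2$ to the first quantity in (A8).

*Third term.* By (A4), $\|\Delta\|^2\le A^2\varepsilon^2/r^4$ and $\|\Delta_x\|^2\le A^2\varepsilon^3/r^4$.

Adding these estimates and using (A7) proves (A8).

### A.4 The residual of the linear prediction

Put
$$Y_n=\sum_{l<n}(\xi_l-\mu/L),\qquad D_n=\lambda_n-1-k_nY_n ,$$
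where $(k_nY_n)(x)=\int k_n(x,y)\,Y_n(dy)$.

By (7), the covariance kernel between $\lambda_n$ and $Y_n$ is $s_nh$. The covariance operator of $Y_n$ is $s_nI+s_n^2h-s_ng/L$. Consequently,
$$\operatorname{Cov}(\lambda_n,k_nY_n)=B_n,\qquad\operatorname{Cov}(k_nY_n)=B_n+O(1/L),$$
and so
$$\Delta_n=\operatorname{Cov}(D_n)+O(1/L). \tag{A10}$$

Since $Y_{l+1}=Y_l+M_l+(\lambda_l-1)\mu/L$, identity (A3) yields
$$D_{l+1}=(I-k_{l+1}/L)D_l+R_lM_l .$$
Iterating, and using (A3) again,
$$D_n=\sum_{l<n}P_lR_lM_l,\qquad P_l=I-(s_n-s_{l+1})k_n=(I+s_{l+1}h)(I+s_nh)^{-1}.$$
Because $h\ge\delta-1$ as an operator, $\|P_l\|\le r_l/r_n$.

By (A1) and $A^2\varepsilon\le\delta$, we have $L^{-1}\sum_{l<n}r_l^2\gamma_l\le2\varepsilon$. Equations (A6) and (A8) now give
$$\operatorname{Var}\langle u,D_n\rangle\le\frac{C}{r_n^2L}\sum_{l<n}r_l^2\gamma_l\,\|u\|^2\le\frac{C\varepsilon}{r_n^2}\|u\|^2 .$$

The row of $P_lR_l$ at $x$ is $(R_l)_x-(s_n-s_{l+1})R_l^{\mathsf T}(k_n)_x$. Therefore
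$$\operatorname{Var}D_n(x)\le\frac CL\sum_{l<n}\varepsilon\gamma_l\Big(1+\frac{r_l^2}{r_n^2}\Big)\le\frac{C\varepsilon^2}{r_n^2}.$$

By Cauchy–Schwarz, these two bounds imply $\|\operatorname{Cov}(D_n)\|_*\le C_1\varepsilon/r_n^2$, with $C_1$ independent of $A$. Fix $A=C_1+1$. For large $L$, (A10) proves the second inequality of (A4) at index $n$.

### A.5 The next step can be performed

For small $c_0$, (A7) gives $m_n\ge1-\Lambda p_n\ge0.9$, and (A5) at index $n$ gives $|\Gamma_n|\le0.05$. For large $L$, we have $q_n\le\frac12$.

Suppose that $\theta_n(x)=1$. The fraction in (5) lies in $[-0.62,\,2H]$, and the change in (6) is at most $\frac18$ for large $L$. Hence $0\le\lambda_{n+1}(x)\le2H+2$.

Suppose instead that $\theta_n(x)=0$. A spike multiplies $\lambda_n(x)$ by $\phi\in[0,1]$. The absence of a spike multiplies it by a number in $[1,1+4\varepsilon\Lambda/L]$. Going back to the last step with $\theta(x)=1$, we obtain, for small $c_0$,
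$$0\le\lambda_{n+1}(x)\le(2H+2)e^{4\varepsilon\Lambda}\le\Lambda .$$

This completes the induction and proves the lemma. ∎

### A.6 Exactness, infinite intervals and mixing

**Finite mass.** For large $L$, the kernel $gL/(L-1)$ satisfies the bounds of the lemma with parameters $(2H,\delta/2,2\varepsilon)$. The rule applied to this kernel realizes $g$ exactly.

**Infinite mass.** The hypotheses pass to subintervals. In each finite realization, the count in a set $E$ is dominated by a binomial variable whose mean is at most a constant times $\mu(E)$. These realizations are therefore tight, and all their local moments are uniformly bounded. Any weak limit along an exhaustion of the interval satisfies (2).

For stationary data, construct the trains on $[-2n,2n]$ and shift them by a uniform amount in $[-n,n]$. A further fixed shift changes the law by $O(1/n)$ in total variation, so the limit is stationary.

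**Mixing.** Suppose that $|h_{ij}(t)|\le Ke^{-|t|/\tau}$, and choose $D>0$ with $Ke^{-D/\tau}\le1$. Draw Poisson cuts on the time axis at a rate $\kappa<1/\tau$. Forbid spikes for a time $D$ after each cut.

On each remaining interval, independently, use the finite construction with rates $\nu_ie^{\kappa D}$ and with
$$\tilde h_{ij}(t)=e^{\kappa(|t|-D)}\big[g_{ij}(t)-e^{\kappa(D-|t|)_+}\big].$$
For $|t|\le D$, we have $1+\tilde h=e^{\kappa(|t|-D)}g\in[0,H]$. For $|t|>D$, we have $|\tilde h|\le1$. As $\kappa\to0$, $\tilde h\to h$ in both $L^1$ and $L^2$. For small $\kappa$, the new data thus satisfy the hypotheses with $(2H,\delta/2,2\varepsilon)$.

Two times at lag $t$ are both allowed with probability $e^{-\kappa(D+\min(|t|,D))}$. They lie in the same interval with probability $e^{-\kappa(D+|t|)}$. The averaged rates are $\nu_i$, and the normalized pair density is
$$e^{\kappa(D-|t|)_+}+e^{\kappa(D-|t|)}\,\tilde h_{ij}(t)=g_{ij}(t).$$
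These trains are a shift-equivariant function of an independently marked Poisson process, so they are mixing.

The choice $c(H)=c_0(4H)/16$ covers all the adjustments above and proves Theorem 1. ∎

## B Proof of Theorem 2

Necessity was shown in Sec. 3.1. If $W=0$, Poisson trains suffice. Otherwise rescale time so that $W=1$, which implies $e(f)\le1/f$. The target spectrum is $P_{ij}=\sqrt{\nu_i\nu_j}\,S_{ij}$.

Notation is local to this appendix. Constants depend only on $N$ and $Q$. We choose $B$, $\Lambda$ and $m$ in that order, and then take $\nu$ large. The trains are the superposition of three independent components.

### B.1 Regular trains that correct the high frequencies

Fix a smooth probability density $p$ supported on $[1,3]$, positive inside that interval and symmetric about 2. Let $a/B$ have density $p$.

A regular train of frequency $a$ and uniform phase has spectral measure $a^2\sum_{k\ne0}\delta_{ka}$. We always use such trains in *couples*, with frequencies $a$ and $4B-a$ and independent phases. A couple has non-random total rate $4B$. Its spectrum is $4B\,w(|f|/B)$, where
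$$w(f)=\frac1f\sum_{k\ge1}u(k/f),\qquad u(x)=\frac{p(1/x)}{2x^3},\qquad\int u=1 .$$

The function $w$ is continuous, vanishes on $[0,1]$, and is positive beyond 1. By Poisson summation, $w(f)=1+O(f^{-2})$. Thus $w\le w_1$ everywhere and $w\ge w_0>0$ on $[2,\infty)$.

For a pair of neurons $i\le j$, give $j$ a regular train, and give $i$ the same train advanced by a random phase $d\in\mathbb R/\mathbb Z$. Let $d$ have density
$$1+\sum_{k\ne0}Z(ka)\,e^{-2\pi\mathrm ikd}.$$
This is a probability density if $Z(-f)=\overline{Z(f)}$ and $\sum_{k\ne0}|Z(ka)|\le1$. A couple of such twins adds $4Bw(|f|/B)Z(f)$ to the $(i,j)$ entry of the spectrum, and its conjugate to the $(j,i)$ entry.

Use $\lfloor\nu/(16w_1B(N+1))\rfloor$ independent couples of twins for each pair $i\le j$. Every neuron then receives the same rate $\nu^{(1)}\le\nu/(4w_1)$.

For decreasing $\rho\ge0$, we have $\sum_{k\ge1}\rho(ka)\le B^{-1}\int_0^\infty\rho$. By choosing the functions $Z$, this component can therefore be given any spectrum
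$$\nu^{(1)}w(|f|/B)\,I+R(f),$$
where $R$ is Hermitian, $R(-f)=\overline{R(f)}$, and
$$R(f)=0\ \text{ for }|f|<2B,\qquad|R_{ij}(f)|\le\rho(|f|),\qquad\int_0^\infty\rho\le c_1B\nu \tag{B1}$$
for some decreasing $\rho$. Here $c_1=w_0/(16w_1(N+1))$.

Fix $B\ge\max(2,3Q/c_1)$. The decreasing envelope of $|1-w(f/B)|\,\mathbf 1_{f\ge\Lambda B}$ has integral $O(B/\Lambda)$. Fix $\Lambda\ge3$ so that this integral is at most $c_1B/(3Q)$.

### B.2 Periodic trains that supply the rate

Fix an integer $m\ge4w_1\Lambda$, and put $F=3mB$. The eigenphases of a Haar unitary matrix $U$ of size $m$ have a rotation-invariant law, and $\mathbb E|\operatorname{tr}U^k|^2=\min(|k|,m)$ for $k\ne0$ (Diaconis and Evans, 2001).

Repeat these $m$ phases periodically with frequency $a$, again in couples. A couple has rate $4Bm$. Its spectrum per unit rate, $v(f)$, is obtained from $w(|f|/B)$ by multiplying the $k$-th term by $\min(k/m,1)$. Only terms with $|f|/(3B)<k<|f|/B$ occur. Hence:

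- $v\le w(|f|/B)$ everywhere, with equality for $|f|\ge F$;
- $v\le\frac14$ for $|f|\le\Lambda B$.

Give neuron $i$ independent couples of total rate $\nu_i^{(2)}$. Reserve the rate $\nu_i^{(3)}=2Ma_i$ for the third component, where $M=\lceil\nu^{2/3}\rceil$ and $a_i\in[3F+1,3F+2]$. For large $\nu$, we can choose $a_i$ so that the three rates sum exactly to $\nu_i$.

Put
$$\nu_i'=\nu_i-\nu_i^{(3)}\ge\tfrac34\nu_i,\qquad b_i(f)=\nu^{(1)}w(|f|/B)+\nu_i^{(2)}v(f).$$
Then $b_i=0$ for $|f|\le B$, and $b_i\le\nu_i/2$ for $|f|\le\Lambda B$. Define
$$T(f)=\begin{cases}P(f)-\operatorname{diag}(b_i),&|f|<2B,\\ \operatorname{diag}(\nu_i'-b_i),&2B\le|f|<\Lambda B,\\ \operatorname{diag}\big(\nu_i'\,w(|f|/B)-b_i\big),&|f|\ge\Lambda B.\end{cases}$$
Since $S\ge0$, and $S\ge\frac12$ for $|f|\ge B$, the matrix $T$ is positive semidefinite. It vanishes for $|f|\ge F$. Moreover, $\operatorname{tr}T(f)\le C\nu/|f|$, and $V=\int\operatorname{tr}T$ lies between two positive constant multiples of $\nu$.

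### B.3 Perfect integrators that carry the remaining spectrum

We construct trains of rates $\nu_i^{(3)}$ and spectrum $T+E$, where
$$E(f)=0\ \text{ for }|f|<F,\qquad\|E(f)-\operatorname{diag}(\nu_i^{(3)})\|\le\frac{C\nu^{2/3}}{1+f^2}. \tag{B2}$$
Encoding a band-limited signal in unit pulses with no in-band error is Logan's (1984) click modulation. The analytic mechanism below is also related to that of Kurasov and Sarnak (2020).

**The signal.** Draw $f_0\in(0,F)$ with density $2\operatorname{tr}T/V$. Then draw an index $l$ with probability $T_{ll}/\operatorname{tr}T$, and let $z$ be the $l$-th column of $T^{1/2}$ divided by $\sqrt{T_{ll}}$, all evaluated at $f_0$. This is a unit vector with $\mathbb E[zz^*\mid f_0]=T/\operatorname{tr}T$.

Let $\vartheta$ be uniform on $[0,1]$, and put $\omega(t)=e^{2\pi\mathrm i(f_0t+\vartheta)}$. The signal
$$y_i(t)=\sqrt{2V}\,\operatorname{Re}\big(z_i\,\omega(t)\big)$$
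has spectrum $T$.

**The phase.** Fix $i$. Put $n=\lceil F/f_0\rceil$, so that $F\le nf_0\le2F$, and put $x=\sqrt{V/2}\,z_i/(2Mf_0)$. Let $\zeta_1,\dots,\zeta_n$ be the roots of
$$\sum_{j=0}^n\frac{(-x)^j}{j!}\,\zeta^{n-j}.$$
By Newton's identities, their power sums satisfy $p_1=x$ and $p_2=\dots=p_n=0$.

The $n$-th partial sum of the exponential series has no zero in the disc of radius $n/8$. Indeed, on that disc its tail is at most $\sum_{j>n}(e/8)^j<e^{-n/8}$. Therefore, for large $\nu$,
$$|\zeta_l|\le8|x|/n\le\varrho:=C\sqrt\nu/M\le\tfrac12 .$$

Define a continuous real phase $\Phi$ by
$$e^{2\pi\mathrm i\Phi(t)}=\prod_{l=1}^n\frac{\omega(t)-\bar\zeta_l}{1-\zeta_l\,\omega(t)} .$$
It is increasing, and differentiation gives
$$\Phi'=nf_0+\frac{y_i}{2M}+\beta_i,\qquad\beta_i=2\operatorname{Re}\sum_{k>n}f_0p_k\,\omega^k,\qquad|f_0p_k|\le2F\varrho^k. \tag{B3}$$

**The spikes.** Neuron $i$ receives the spikes of $2M$ integrators. Each fires when
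$$\psi(t)=(a-nf_0)t+\Phi(t)+\theta$$
crosses an integer. The phases $\theta$ are independent and uniform. The frequencies $a$ come in couples $a_i\pm(A-2)$, where the variables $A$ are independent with density $p$. In particular, $a-nf_0\ge F$. The uniform phases make these trains stationary.

Given the signal and the frequencies, the integrators are independent, and each has mean rate $\psi'$. For neuron $i$, these means add up to $\nu_i^{(3)}+y_i+2M\beta_i$. The total covariance is the covariance of the conditional means plus the average conditional covariance.

**The conditional means.** Different powers of $\omega$ are uncorrelated, so the spectrum of the means is $T$ plus that of $2M\beta$. The latter vanishes for $|f|<F$. Since the density of $f_0$ is at most $C/f_0$, (B3) bounds it elsewhere by
$$CM^2\sum_{k\ge\max(2,\,|f|/F)}\varrho^{2k}\le\frac{CM^2\varrho^4}{1+f^2}\le\frac{C\nu^{2/3}}{1+f^2}.$$

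**The conditional covariances.** As a distribution, the train of one integrator is
$$\psi'+\sum_{k\ne0}\frac{(e^{2\pi\mathrm ik\psi})'}{2\pi\mathrm ik}.$$
For $k\ge1$, the function $e^{2\pi\mathrm ik\Phi}$ is a power series in $\omega$. Thus $e^{2\pi\mathrm ik\psi}$ contains only frequencies at least $F$. The terms with $k<0$ are the conjugates. The conditional fluctuations therefore have no power in $(-F,F)$.

Their averaged covariance has the form $a_i\delta(t)+K(t)$. Write $\psi'=a+\chi$. By (B3), $\chi$ and its first two derivatives are uniformly bounded.

The inter-spike intervals exceed a constant $t_0>0$. For $|t|<t_0$, it follows that $K(t)=-\mathbb E[\psi'(t)\psi'(0)]$, which has two bounded derivatives. For $|t|>t_0/2$,
$$K(t)=\sum_{k\ne0}\mathbb E\Big[(a+\chi(t))(a+\chi(0))\,e^{2\pi\mathrm ik\left(at+\int_0^t\chi\right)}\Big].$$
The variable $a$ is independent of $\chi$ and has a smooth, compactly supported density. Four integrations by parts in $a$ bound each term, and its first two derivatives in $t$, by $Ck^2/|kt|^4$.

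Thus $K$ and $K''$ have uniformly bounded $L^1$ norms, and $|\hat K(f)|\le C/(1+f^2)$. Summing over the $2M$ integrators proves (B2).

### B.4 Matching the spectrum

The three components have total spectrum $\operatorname{diag}(b_i)+T+E+R$. To obtain $P$, we need $R=0$ for $|f|<2B$, and for $|f|\ge2B$,
$$R=\big[P-\operatorname{diag}(\nu_i)\big]+\operatorname{diag}(\nu_i')\big[1-w(|f|/B)\big]\mathbf 1_{|f|\ge\Lambda B}+\big[\operatorname{diag}(\nu_i^{(3)})-E\big].$$
The three terms have decreasing envelopes with integrals at most $Q\nu$, $c_1B\nu/3$ and $C\nu^{2/3}$. By the choice of $B$, their sum is at most $c_1B\nu$ for large $\nu$. Condition (B1) holds, and Theorem 2 follows. ∎

## C Proof of Proposition 1

**(a)** Take one neuron whose expected count $\bar n$ is a large half-integer. Put $\delta=1/(5\bar n)$ and $h\equiv-(1-\delta)/\bar n$. The eigenvalues of $S$ are $\delta$ and 1, and $\varepsilon\le1/\bar n=5\delta$.

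The count would have variance $\delta\bar n=\frac15$. But an integer-valued variable with half-integer mean has variance at least $\frac14$.

**(b)** The example is modeled on the failure of semidefinite relaxations for random graphs (Feige and Krauthgamer, 2003). Let $D$ be a large integer constant, let $N=nD$, and let $n\to\infty$.

Choose a symmetric $N\times N$ matrix $\sigma$ with zero diagonal and other entries $\pm1$, such that:

- $\|\sigma\|\le3\sqrt N$;
- every $n\times n$ submatrix has norm at most $C\sqrt{n\log D}$.

Independent random signs have both properties with probability tending to one. The first is the bound of Füredi and Komlós (1981). The second follows from Hoeffding's inequality and a union bound over at most $(eD)^{2n}$ pairs of index sets and $9^{2n}$ pairs of vectors from $\frac14$-nets of the unit sphere.

Take
$$\nu_i=1/D,\qquad h_{ij}(t)=\gamma\,\sigma_{ij}e^{-|t|},\qquad\gamma=\tfrac1{12}\sqrt{D/n}.$$
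Then $\|S-I\|\le\frac12$ and $\varepsilon\le D/144$, while $\sup|h|\to0$.

Suppose these data are realizable, and let $Z$ be the vector of counts in $[0,1]$. For $i\ne j$, we have $\mathbb E Z_iZ_j=D^{-2}(1+2\gamma\sigma_{ij}/e)$. For large $D$, this gives
$$\mathbb E\,Z^{\mathsf T}\sigma Z\ge D^{-2}\Big[\frac{2\gamma}{e}N(N-1)-3N^{3/2}\Big]\ge c\sqrt D\,n^{3/2}.$$

For an upper bound, sort the entries of $Z$ in decreasing order and cut them into blocks of size $n$, as in Candès, Romberg and Tao (2006). The Euclidean norms of the blocks sum to at most $\|Z\|_2+\|Z\|_1/\sqrt n$. Also, $\mathbb E\|Z\|_2^2\le2n$ and $\mathbb E\|Z\|_1^2\le3n^2$. The submatrix bound yields
$$\mathbb E\,Z^{\mathsf T}\sigma Z\le C\sqrt{\log D}\;n^{3/2}.$$
The two inequalities are incompatible when $D$ is a large enough absolute constant. ∎
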